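# Sharp Radius Thresholds for Scalable Adversarial Training of Kernel SVM via Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a kernel support vector machine (SVM) contains a nonconvex maximization over input perturbations. Existing scalable methods replace it by a ball in the kernel space or by a linearization. For the Gaussian kernel and models of norm $B$, these substitutes are accurate up to $\ell_2$ radii of order $B^{-1}$ and $B^{-1/2}$. In this paper, we determine how far any efficient method can go. If the learner must match the radius of the best robust SVM, the threshold is $B^{-1/3}$. If it may lose a logarithmic factor in the radius, the threshold is $B^{-1/5}$. The second threshold is attained by game-SVM, which predicts from the values of zero-sum games and works even at radii where the inner maximization is NP-hard. On robustly separable data its robust error is $O(B^2/T)$ after $T$ examples, and its cost is linear in the dimension. The matching lower bounds hold for learners that output arbitrary classifiers. They assume, respectively, $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and the hardness of tensor PCA. We obtain both thresholds for every Matérn kernel. For the Laplacian kernel, the kernel-space ball already has the optimal exponent.

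## 1 Introduction

| Method | Treatment of the inner problem | Radius reached | Loss in radius | Matching lower bound |
|---|---|---|---|---|
| Wu, Hu and Gu (2021) | kernel-space ball | $B^{-1}$ | none | |
| Yadav et al. (2026) | linearization | $B^{-1/2}$ | none | |
| **TR-SVM** | trust region | $B^{-1/3}$ | none | Theorem 3 |
| **game-SVM** | zero-sum game | $B^{-1/5}$ | $O(\log B)$ | Theorem 4 |

*Table 1: Adversarial training with the unit-bandwidth Gaussian kernel and models of norm at most $B$. The first two rows give the radius up to which the substitute for the inner problem has constant worst-case error.*

Small perturbations of an input can change the prediction of an accurate classifier, and SVMs are no exception (Biggio et al. 2013). The standard defense is adversarial training, which minimizes the loss at the worst perturbation of each example (Madry et al. 2018). For a linear SVM this perturbation has a closed form. For a kernel SVM, finding it is a nonconvex problem in high dimension.

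Wu, Hu and Gu (2021) made kernel adversarial training scalable by moving the perturbation to the kernel space. The inner maximum then becomes a penalty $\epsilon'\|f\|$, where $\epsilon'$ is the kernel distance between inputs at distance $\epsilon$. This penalty ignores the shape of $f$ near the example. Once it exceeds the margin, a perfectly robust model is charged as if it were broken. Yadav et al. (2026) accordingly describe training against input perturbations as an open problem.

We ask the following question. *Suppose that some kernel SVM of norm $B$ is robust at radius $R$. For which $R$ can a robust classifier be learned efficiently?* Hardness of the inner maximization does not settle this, because a learner may avoid that problem and may output a different kind of classifier. We show that this freedom helps, and we find the point where it stops helping.

The main contributions are as follows.

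- We give two algorithms for radial kernels whose robust error is at most four times the optimal robust hinge risk plus $4B^2/T$. TR-SVM is a simple second-order method. The new method, game-SVM, uses fourth-order information while solving only semidefinite programs.
- We prove that TR-SVM reaches the optimal exponent among all efficient learners that lose nothing in the radius. The proof needs only a worst-case complexity assumption.
- We prove that game-SVM reaches the optimal exponent among all efficient learners that lose a factor $B^{o(1)}$, assuming that tensor PCA is hard.

For the Matérn kernel of smoothness $\nu$, the two thresholds are
$$B^{-1/\min(3,\nu)}\qquad\text{and}\qquad B^{-1/\min(5,\nu)}.$$

## 2 Related Work

- **Kernel adversarial training.** The kernel-space ball is due to Xu, Caramanis and Mannor (2009). Wu, Hu and Gu (2021) optimize it by doubly stochastic gradients, and Ribeiro et al. (2025) analyze it for regression. Yadav et al. (2026) use a gradient penalty.
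- **Efficient robust learning.** Awasthi, Dutta and Vijayaraghavan (2019) are closest to our setting. They learn quadratic threshold functions under $\ell_\infty$ attacks with a radius loss of $O(\sqrt{\log d})$, by approximating the inner maximization. Their hardness results concern learners that must output a polynomial. Ashtiani, Pathak and Urner (2023) study the statistical effect of a radius loss. Lange, Marcussen and Vasilyan (2026) avoid the inner maximization under distributional assumptions. We make no such assumptions, and our loss does not depend on $d$.
- **Hardness for arbitrary classifiers.** Bubeck et al. (2019) and Degwekar, Nakkiran and Vaikuntanathan (2019) construct tasks that are hard to learn robustly under cryptographic assumptions. In our instances the robust classifier is itself a kernel SVM of polynomial norm.

Our outer loop is the known combination of an online learner with an attack routine (Montasser, Hanneke and Srebro 2021). The payoff of our game is a polar form, as used in spline theory (Ramshaw 1989). The lower bounds use the cubic forms of Nesterov (2003), hard-core distributions (Impagliazzo 1995; Maurer and Tessaro 2010) and Gaussian cloning (Brennan, Bresler and Huleihel 2018).

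## 3 Background

### 3.1 Adversarial Training in the Input Space

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ come from an arbitrary distribution, which may be the empirical distribution of a dataset. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\|f\|$ for the norm in the reproducing kernel Hilbert space (RKHS). Fix $B\ge1$. The optimal robust hinge risk and the robust error of a classifier $h$ are
$$\mathrm{OPT}_R=\inf_{\|f\|\le B}\ \mathbb E\max_{x'\in\mathbb B(x,R)}[1-yf(x')]_+,$$
$$\mathrm{err}_\epsilon(h)=\Pr\big[\exists z\in\mathbb B(x,\epsilon):\ h(z)\ne y\big].$$
The ratio $R/\epsilon$ is the loss in radius.

### 3.2 Radial Kernels

We consider kernels
$$k(x,x')=\int_0^\infty e^{-t|x-x'|^2/2}\,d\mu(t),$$
where $\mu$ is a probability measure. These are the normalized continuous radial kernels that are positive semidefinite in every dimension (Schoenberg 1938). For the Matérn kernel of smoothness $\nu$, the density of $\mu$ is proportional to $t^{-\nu-1}e^{-\nu/t}$. The case $\nu=1/2$ is the Laplacian kernel. We include the Gaussian kernel, $\mu=\delta_1$, as $\nu=\infty$.

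For $q\ge1$, define
$$\kappa_q(r)=\Big(\int\min(1,tr^2)^q\,d\mu(t)\Big)^{1/2}.$$
The kernel-space radius $\epsilon'$ is within constant factors of $\kappa_1(\epsilon)$. For Matérn kernels, direct integration gives
$$\kappa_q(r)=r^{\min(q,\nu)+o(1)}\qquad(r\to0).\tag{1}$$

## 4 Reformulation of the Inner Problem

In this section, we approximate a kernel model locally by a polynomial and attach a game to that polynomial. The proofs of all lemmas and theorems are in the appendix.

### 4.1 Local Polynomial Approximation

Let $f=\sum_i\alpha_ik(x_i,\cdot)$ be a finite expansion with $\|f\|\le B$. Let $k^\circ$ be the part of the integral defining $k$ with $t\le R^{-2}$, and put $f^\circ=\sum_i\alpha_ik^\circ(x_i,\cdot)$.

**Lemma 1 (Error due to truncation).** *Let $q\in\{3,5\}$, and let $P_x$ be the Taylor polynomial of $f^\circ$ of degree $q-1$ at $x$. Then $|f-f^\circ|\le B\kappa_q(R)$ everywhere, and $|f^\circ-P_x|\le B\kappa_q(R)$ on $\mathbb B(x,R)$.*

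For $q=3$, optimizing $P_x$ over a ball is the tractable trust-region problem. For $q=5$ it is NP-hard, so we need a different use of $P_x$.

### 4.2 Construction of the Game Form

Let $P$ be a polynomial of degree at most four. For points $a,b$, put $p(s)=P\big(\frac{a+b}2+s\frac{b-a}2\big)$ and
$$G_P(a,b)=\tfrac{13}{18}\big(p(1)+p(-1)\big)-\tfrac{32}9\big(p(\tfrac12)+p(-\tfrac12)\big)+\tfrac{20}3\,p(0).\tag{2}$$
For distributions $m,m'$, let $G_P(m,m')$ be the expectation over independent $a\sim m$ and $b\sim m'$. Let $\mathcal M(x,r)$ be the set of distributions on $\mathbb B(x,r)$.

**Lemma 2 (Properties of the payoff).**

1. *$G_P$ is symmetric and has degree at most two in each argument.*
2. *$|G_P(a,b)|$ is at most $16$ times the maximum of $|P|$ on the segment $[a,b]$.*
3. *If $m\in\mathcal M(x,r)$, then $G_P(m,m)$ is an average of values of $P$ on $\mathbb B(x,2r)$. Given $y=\pm1$ and the first two moments of $m$, one can find in polynomial time a point $x'\in\mathbb B(x,2r)$ with $yP(x')\le yG_P(m,m)$.*

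By part 1, the payoff depends only on the first two moments of the strategies. In coordinates centered at $x$, the moment pairs of $\mathcal M(x,r)$ form the set
$$\{(\bar a,S):\ S\succeq\bar a\bar a^{T},\ \operatorname{tr}S\le r^2\}.\tag{3}$$
This is the exactness of the semidefinite relaxation of the trust-region problem (Pólik and Terlaky 2007). Hence a zero-sum game with payoff $G_P$, played on two balls, is a semidefinite program.

## 5 Learning Strategy of game-SVM

Let $q=5$ and set
$$K=\lceil\log_4(B+1)\rceil+1,\quad N=12K+1,\quad r_j=(2j+1)\epsilon,\quad R=2r_N.$$
Thus $R=O(\epsilon\log(2B))$.

**Prediction.** Two players choose random points near the test input. One maximizes the payoff and the other minimizes it.

> **Algorithm 1: Predict$(f,z)$**
>
> 1. For $j=1,\dots,N$, compute
> $$V_j(z)=\max_{m\in\mathcal M(z,2j\epsilon)}\ \min_{m'\in\mathcal M(z,2j\epsilon)}G_{P_z}(m,m').$$
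> 2. Return the majority of the signs of the $V_j(z)$.

**Checking an Example.** At a training point, we give the player with the correct label a smaller ball than the opponent. A win under this handicap survives every shift of the center by $\epsilon$. If the player loses at many radii, a mixture of the opponent's strategies yields an adversarial example.

> **Algorithm 2: Check$(f,x,y)$**
>
> 1. Let $g=yG_{P_x}$. For $j=1,\dots,N$, compute
> $$w_j=\min_{m'\in\mathcal M(x,r_j)}\ \max_{m\in\mathcal M(x,r_{j-1})}g(m,m')$$
> and a minimizer $m_j$. Call $j$ *bad* if $w_j\le1/7$.
> 2. Consider $m=m_j$ for bad $j$, and $m=(2m_j+m_i)/3$ for bad $i<j$. If one of them has $g(m,m)\le1/4$, return the point $x'$ given by Lemma 2.
> 3. Otherwise return "safe".

**Update Rule.** Training uses a constant stepsize.

> **Algorithm 3: Train**
>
> 1. Set $f_1=0$.
> 2. For $t=1,\dots,T$, draw $(x_t,y_t)$ and run Check$(f_t,x_t,y_t)$. If it returns $x'_t$, let $f_{t+1}$ be the projection of $f_t+\frac12y_tk(x'_t,\cdot)$ onto $\{\|f\|\le B\}$. Otherwise let $f_{t+1}=f_t$.
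> 3. Return $h=\text{Predict}(f_t,\cdot)$ for a uniformly random $t\le T$.

**TR-SVM.** This variant uses Algorithm 3 with $q=3$ and $R=\epsilon$, and predicts $\operatorname{sign}f(z)$. Its check minimizes $yP_x$ over $\mathbb B(x,\epsilon)$. It returns the minimizer if the minimum is at most $1/4$, and "safe" otherwise.

**Dependence on the Dimension.** Let $U$ be the span of the centers of $f$. If $U\ne\mathbb R^d$, we run both routines in $U\times\mathbb R$, with centers $(x_i,0)$, at the point $\pi(x)=(\operatorname{proj}_Ux,\operatorname{dist}(x,U))$. The map $\pi$ is 1-Lipschitz, so a robustness guarantee at $\pi(x)$ gives one at $x$. A returned point is mapped back by an isometric embedding that fixes $U$ and sends $\pi(x)$ to $x$. This preserves the value of the model. All games are therefore played in dimension at most $T+1$.

## 6 Convergence Analysis

Throughout this section, $q=3$ for TR-SVM and $q=5$ for game-SVM, and we require
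$$B\kappa_q(R)\le1/512.\tag{4}$$
We count arithmetic operations, and assume that the one-dimensional integrals giving $k$ and the derivatives of $k^\circ$ can be evaluated.

**Theorem 1 (Attack or certificate).** *Let $\|f\|\le B$. If Check$(f,x,y)$ returns $x'$, then $x'\in\mathbb B(x,R)$ and $yf(x')\le1/2$. If it returns "safe", then Predict$(f,z)=y$ for every $z\in\mathbb B(x,\epsilon)$.*

**Theorem 2 (Convergence in expectation).** *For every distribution, the output of Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{err}_\epsilon(h)\le4\,\mathrm{OPT}_R+\frac{4B^2}{T}.$$
*Training takes $O(T^2d)+\mathrm{poly}(T,B)$ operations. A prediction takes $O(Td)+\mathrm{poly}(T,B)$.*

**Remark 1.** By (1), condition (4) holds for $R=B^{-\alpha}$ and large $B$ whenever $\alpha>1/\min(q,\nu)$.

**Remark 2.** In game-SVM, "safe" certifies the game classifier, while $\operatorname{sign}f$ may still have an adversarial example. For the Gaussian kernel and $0<\alpha<1/4$, it is NP-hard to tell whether a given function of norm at most $B$ exceeds $1$ on $\mathbb B(0,1)$ or changes sign on $\mathbb B(0,B^{-\alpha})$ (Appendix B.2). So for $1/5<\alpha<1/4$, robust learning is tractable although the inner problem is hard even with a polynomial loss in radius.

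## 7 Hardness Analysis

In this section, we show that neither exponent can be improved. Fix a Matérn kernel with $\nu\in(0,\infty]$.

An *efficient learner* is a family of randomized Boolean circuits of size $\mathrm{poly}(d,B)$, indexed by $d$ and an integer $B$. It reads training examples and a test point, and outputs a label. A circuit of size $s$ reads each real coordinate to at most $s$ binary digits. Fixing the examples and the random bits defines the classifier $h$. This covers every polynomial-time training method with a polynomial-time prediction rule.

The learner *succeeds at radii $(R,\epsilon)$* if $\mathbb E\,\mathrm{err}_\epsilon(h)\le0.49$ for all large $B$, all $d$, and all distributions with $\mathrm{OPT}_R=0$. A random constant classifier achieves $1/2$.

The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities. We use two assumptions.

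**Assumption 1.** $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

**Assumption 2 (Tensor PCA).** Let $W\in(\mathbb R^n)^{\otimes5}$ have independent standard Gaussian entries, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. For some $\delta>0$, every polynomial-size circuit family has advantage $o(1)$ on $W$ and $n^{1+\delta}v^{\otimes5}+W$.

Known polynomial-time algorithms need a signal of order $n^{5/4}$, and this threshold is believed to be optimal (Richard and Montanari 2014; Wein, El Alaoui and Moore 2019). That belief corresponds to every $\delta<1/4$.

### 7.1 Tools for the Reductions

The first lemma turns a robust polynomial into a robust kernel SVM. An input has two parts: $\iota$ describes a problem instance, and $u$ is the part that an attacker can usefully move.

**Lemma 3 (Embedding).** *Fix $q$, $C_0\ge1$ and $0<\alpha<1/\min(q,\nu)$. There is an integer $A$ with the following property. Let $n$ be large, $r\in[n^{-C_0},1]$, $B=n^A$ and $\rho=B^{-\alpha}/r$. Let $P(\iota,u)$ be affine in $\iota$ and of degree at most $q$ in $u$, with at most $n^{C_0}$ variables and coefficients of magnitude at most $n^{C_0}$. Suppose that, almost surely, $|\iota|,|u|\le n^{C_0}$ and*
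$$yP(\iota,u')\ge n^{-C_0}\quad\text{for all }u'\in\mathbb B(u,r).$$
*Then the examples $((\lambda\iota,\rho u),y)$ satisfy $\mathrm{OPT}_{B^{-\alpha}}=0$, for some $\lambda>0$ that depends on neither $P$ nor the distribution.*

**Lemma 4 (Two worlds).** *For $b=\pm1$, let world $b$ be a distribution of triples $(X,Z,y)$ with $|X-Z|\le\epsilon$. Suppose that circuits of size $2S$ have advantage*

- *at most $\gamma_1$ on $(X,y)$ in world $+$ and $(X,y)$ in world $-$;*
- *at most $\gamma_2$ on $(Z,y)$ in world $+$ and $(Z,-y)$ in world $-$.*

*Then every learner of size $S$, trained on examples $(X,y)$, has $\mathbb E\,\mathrm{err}_\epsilon(h)\ge(1-S\gamma_1-\gamma_2)/2$ in one of the worlds.*

The last lemma is a known form of the hard-core principle. We include its proof for completeness.

**Lemma 5 (Hard distributions).** *For bounded inputs in $\mathbb R^D$ and every $s$, there is $s'=\mathrm{poly}(s,D)$ such that the following hold.*

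1. *If no circuit of size $s'$ separates two finite sets, then they carry distributions on which circuits of size $s$ have advantage at most $1/s$.*
2. *If circuits of size $s'$ have advantage less than $\tau<1$ on $\mathcal P,\mathcal Q$, then there are distributions $\mathcal P'\le\mathcal P/(1-\tau)$ and $\mathcal Q'\le\mathcal Q/(1-\tau)$ on which circuits of size $s$ have advantage at most $1/s$.*

### 7.2 Hardness without Loss in Radius

**Theorem 3.** *Under Assumption 1, for every $0<\alpha<1/\min(3,\nu)$, no efficient learner succeeds at radii $(B^{-\alpha},B^{-\alpha})$.*

### 7.3 Hardness with Loss in Radius

**Theorem 4.** *Under Assumption 2, for every $0<\alpha<1/\min(5,\nu)$, there is $\beta>0$ such that no efficient learner succeeds at radii $(B^{-\alpha},B^{-\alpha-\beta})$.*

**Remark 3.** With Remark 1, these theorems locate both thresholds. For $\nu\le1$, which includes the Laplacian kernel, both equal $B^{-1/\nu}$. The kernel-space ball already reaches this exponent. For the Gaussian kernel it stops at $B^{-1}$, while efficient learning continues to $B^{-1/5}$.

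## 8 Conclusion

For Matérn kernels, including the Gaussian, we determined the radii at which one can efficiently compete with the best robust kernel SVM. Second-order information is optimal when the radius must be matched. With a logarithmic loss, a game makes fourth-order information usable, and this is again optimal. The lower bounds are conditional and concern worst-case distributions. We have not optimized the constants or the polynomial overhead, and we report no experiments. We leave open whether the logarithmic loss can be made constant.

## Appendix A: Proofs for the Algorithms

### A.1 Proof of Lemma 1

Both $k^\circ$ and $k-k^\circ$ are positive semidefinite. Hence $f^\circ$ and $f-f^\circ$ have norm at most $B$ in the respective RKHSs. By Cauchy–Schwarz,
$$|f-f^\circ|\le B\,\mu(t>R^{-2})^{1/2}\le B\kappa_q(R).$$
In the RKHS of $k^\circ$, evaluation of a $q$-th derivative in a unit direction has squared norm
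$$(2q-1)!!\int_{t\le R^{-2}}t^q\,d\mu(t)\le(2q-1)!!\,R^{-2q}\kappa_q(R)^2.$$
Taylor's theorem completes the proof, since $\sqrt{(2q-1)!!}\le q!$. ∎

### A.2 Proof of Lemma 2

The absolute values of the coefficients in (2) sum to $137/9<16$. This gives part 2.

Fourth powers of affine functions span the polynomials of degree at most four. So it suffices to check linear identities on $P=\ell^4$ with $\ell$ affine. Formula (2) sends $1,s^2,s^4$ to $1,-1/3,1$, and odd powers to zero. If $p(s)=(c+c's)^4$, it therefore gives $(c^2-c'^2)^2$. That is,
$$G_{\ell^4}(a,b)=\ell(a)^2\ell(b)^2,$$
which proves part 1.

Let $m$ have mean $\bar a$ and covariance $\Sigma=\sum_i\sigma_i^2e_ie_i^T$, with the $e_i$ orthonormal. Put $\xi=\sum_i\sigma_i\chi_ie_i$. Here the $\chi_i$ are independent, equal to $0$ with probability $2/3$, and equal to each of $\pm\sqrt3$ with probability $1/6$. Their first four moments are those of a standard Gaussian. With $c=\ell(\bar a)$ and $\sigma^2=\operatorname{Var}_m\ell$,
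$$G_{\ell^4}(m,m)=(c^2+\sigma^2)^2=\tfrac23c^4+\tfrac13(c^4+6c^2\sigma^2+3\sigma^4).$$
By linearity,
$$G_P(m,m)=\tfrac23P(\bar a)+\tfrac13\,\mathbb EP(\bar a+\xi).$$
All these points lie in $\mathbb B(x,2r)$, because
$$|\bar a-x|+|\xi|\le|\bar a-x|+\sqrt{3\operatorname{tr}\Sigma}\le2\sqrt{|\bar a-x|^2+\operatorname{tr}\Sigma}\le2r.$$
Fix the $\chi_i$ one at a time without increasing the conditional expectation of $yP(\bar a+\xi)$. The better of the resulting point and $\bar a$ is the required $x'$. ∎

### A.3 Proof of Theorem 1

By Lemma 1 and (4), $|f-P_x|\le1/256$ on $\mathbb B(x,R)$. This proves both claims for TR-SVM. For game-SVM, a returned point lies in $\mathbb B(x,2r_N)=\mathbb B(x,R)$ and has $yP_x(x')\le1/4$. This proves the first claim.

Suppose that the check returns "safe". We use only two facts about step 1: indices that are not bad have $w_j\ge1/8$, and bad indices have $g(m,m_j)\le1/6$ for all $m\in\mathcal M(x,r_{j-1})$. In particular, it is enough to solve the games to a small constant accuracy.

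**Step 1: Few indices are bad.** Let $i<j$ be bad with $j-i\ge6$, and put $m=(2m_j+m_i)/3$. Since
$$\tfrac13(r_j^2-r_i^2)=\tfrac43(j-i)(j+i+1)\epsilon^2\ge8j\epsilon^2=r_j^2-r_{j-1}^2,$$
we have $\mathbb E_{a\sim m}|a-x|^2\le r_{j-1}^2$. By (3), $m$ has the same first two moments as a member of $\mathcal M(x,r_{j-1})$. Hence $g(m,m_j)\le1/6$. Bilinearity and symmetry give
$$9g(m,m)=g(m_i,m_i)-4g(m_j,m_j)+12g(m,m_j).$$
The left side exceeds $9/4$, because the check returned "safe". Therefore
$$g(m_i,m_i)>4g(m_j,m_j).\tag{5}$$

Every bad index also satisfies $1/4<g(m_j,m_j)\le B+1$. The upper bound follows from part 3 of Lemma 2 and $|f|\le B$. Since $4^{K-1}\ge B+1$, inequality (5) allows at most $K$ bad indices in each residue class modulo $6$. So at most $6K<N/2$ indices are bad.

**Step 2: Every other index votes correctly.** Let $j$ not be bad, and let $z\in\mathbb B(x,\epsilon)$. By symmetry of the payoff and the minimax theorem, for either sign of $y$,
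$$yV_j(z)=\max_{m\in\mathcal M(z,2j\epsilon)}\ \min_{m'\in\mathcal M(z,2j\epsilon)}yG_{P_z}(m,m').$$
We have $\mathbb B(x,r_{j-1})\subseteq\mathbb B(z,2j\epsilon)\subseteq\mathbb B(x,r_j)$. On the middle ball, Lemma 1 gives $|P_z-P_x|\le1/256$. By part 2 of Lemma 2, the two payoffs differ there by at most $1/16$. Hence $yV_j(z)\ge w_j-1/16\ge1/16$, and the majority vote is $y$. ∎

### A.4 Proof of Theorem 2

Fix $f_*$ with $\|f_*\|\le B$, and let $\ell_t$ be its robust hinge loss at radius $R$ on $(x_t,y_t)$. At an update, $y_tf_t(x_t')\le1/2$ and $y_tf_*(x_t')\ge1-\ell_t$. Projection does not increase the distance to $f_*$, so
$$\|f_{t+1}-f_*\|^2\le\|f_t-f_*\|^2+y_t(f_t-f_*)(x_t')+\tfrac14\le\|f_t-f_*\|^2-\tfrac14+\ell_t.$$
The number of updates is therefore at most $4B^2+4\sum_t\ell_t$.

By Theorem 1, the probability of an update given $f_t$ is at least the robust error of Predict$(f_t,\cdot)$. Take expectations, divide by $T$, and take the infimum over $f_*$.

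Maintaining an orthonormal basis of $U$, computing $\pi$, and mapping a point back cost $O(Td)$ per step. Everything else takes place in dimension at most $T+1$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proofs of Lemmas 3–5

**Proof of Lemma 3.** All exponents written $O(1)$ below are independent of $A$. Choose a large constant $C_1$, and then $A$ so large that $\rho n^{C_1}\le1$. Put
$$H=\begin{cases}1,&\nu\ge q,\\ \rho n^{C_1},&\nu<q,\end{cases}\qquad\lambda=Hn^{-C_0},\qquad J=[H^{-2},2H^{-2}].$$
Then $\mu(J)=\Omega(1)$ in the first case and $\mu(J)=\Omega(H^{2\nu})$ in the second.

Perturb $(\lambda\iota,\rho u)$ by at most $B^{-\alpha}=\rho r$. This moves $u$ by at most $r$, and $\iota$ by at most $\rho/\lambda\le n^{C_0-C_1}$. For large $C_1$, the perturbed point has norm at most $2H$ and still has $yP\ge n^{-C_0}/2$. For $X=(X_1,X_2)$, define
$$f_t(X)=2e^4n^{C_0}\,e^{-t|X|^2/2}P(X_1/\lambda,X_2/\rho),\qquad f=\frac1{\mu(J)}\int_Jf_t\,d\mu(t).$$
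Since $t|X|^2/2\le4$ at the perturbed points, $yf\ge1$ there.

In the RKHS of $e^{-t|x-x'|^2/2}$, the functions $e^{-t|X|^2/2}(\sqrt tX)^a/\sqrt{a!}$, indexed by multi-indices $a$, are orthonormal (Steinwart, Hush and Scovel 2006). So for $t\in J$, the norm $\|f_t\|_t$ in that space is at most $n^{O(1)}(H/\rho)^q$. Concatenating the Gaussian feature maps over $t$ gives a feature map for $k$. Hence
$$\|f\|^2\le\mu(J)^{-2}\int_J\|f_t\|_t^2\,d\mu(t)\le n^{O(1)}\rho^{-2\min(q,\nu)}.$$
As $\rho\ge B^{-\alpha}$ and $\alpha\min(q,\nu)<1$, this is at most $B^2$ for large $A$. ∎

**Proof of Lemma 4.** Let $p_b=\Pr[h(Z)=y]$ when both training and testing use world $b$. The expected robust error there is at least $1-p_b$.

Start in world $+$. Replace the at most $S$ training examples, one at a time, by examples from world $-$. Then replace the test pair by $(Z,-y)$ from world $-$. At each replacement, the other inputs and the random bits can be hardwired into a distinguishing circuit. Thus $p_+\le1-p_-+S\gamma_1+\gamma_2$. ∎

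**Proof of Lemma 5.** Circuits of size $s$ see only $2^{O(sD)}$ different inputs, so we may work on a finite set. In both parts, the admissible pairs $(\mathcal P',\mathcal Q')$ form a compact convex set.

Suppose that the conclusion fails. By the minimax theorem, some mixture $\varphi$ of circuits of size $s$ and their negations satisfies $\mathbb E_{\mathcal P'}\varphi-\mathbb E_{\mathcal Q'}\varphi>1/s$ for all admissible pairs. By Hoeffding's inequality and a union bound, an average $\bar\varphi$ of $\mathrm{poly}(s,D)$ of them is within $1/(2s)$ of $\varphi$ everywhere. So $\mathbb E_{\mathcal P'}\bar\varphi>\mathbb E_{\mathcal Q'}\bar\varphi$ for all admissible pairs.

For part 1, take point masses. A threshold on $\bar\varphi$ then separates the two sets, a contradiction.

For part 2, let $\mathcal P'$ be the lowest $1-\tau$ fraction of $\mathcal P$, ordered by $\bar\varphi$. Let $\mathcal Q'$ be the highest $1-\tau$ fraction of $\mathcal Q$. Then for some $t\in(0,1-\tau)$, the $t$-quantile of $\bar\varphi$ under $\mathcal P$ exceeds its $(t+\tau)$-quantile under $\mathcal Q$. Thresholding at the former has advantage at least $\tau$, a contradiction. ∎

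### B.2 Proof of Theorem 3

Suppose that an efficient learner succeeds.

**Step 1: Hard cubic forms.** Among graphs on $3n$ vertices, let $\mathcal S_1$ contain those with clique number $\omega=n$, and $\mathcal S_0$ those with $\omega<n$. By the standard reduction to clique, a circuit separating these sets decides 3SAT with $n$ clauses. For a graph with adjacency matrix $I$, Motzkin and Straus (1965) proved
$$\max_{|a|=1}\sum_{i<j}I_{ij}a_i^2a_j^2=\tfrac12(1-1/\omega).\tag{6}$$

Following Nesterov (2003), let $F_I(a,a')=c\sum_{i<j}I_{ij}a'_{ij}a_ia_j$. By Cauchy–Schwarz and (6), its maximum on the unit sphere is proportional to $\sqrt{1-1/\omega}$. Choose $c$ so that the maximum is $1$ on $\mathcal S_1$. It is then at most $1-\gamma$ on $\mathcal S_0$, where $\gamma=1/(2n^2)$. For $I\in\mathcal S_1$, fix a unit maximizer $v_I$.

**Step 2: The two worlds.** Let $\mathcal D_0,\mathcal D_1$ be distributions on $\mathcal S_0,\mathcal S_1$, to be chosen in Step 4. An input consists of graphs $\iota=(I_0,\dots,I_{101})$ and vectors $u=(u_0,\dots,u_{101})$. World $b$ is generated as follows.

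- Draw $i$ uniformly from $\{1,\dots,100\}$ and put $y=(-1)^i$.
- Independently draw $I_i,I_{i+b}$ from $\mathcal D_1$ and all other graphs from $\mathcal D_0$.
- The clean point has $u_i=v_{I_i}$ and all other vectors zero.
- The attacked point has the same graphs, $u_i=v_{I_i}/2$, $u_{i+b}=v_{I_{i+b}}/2$, and all other vectors zero.

The two points are at distance $r=1/\sqrt2$.

**Step 3: Each world has a robust cubic.** Let $\gamma'=\gamma/404$ and $c_j=1-bj\gamma'$, so that $|c_j-1|\le\gamma/4$. For a small $\eta>0$, define
$$P_b(\iota,u)=\sum_j(-1)^j\big(|u_j|^2+\eta\,c_jF_{I_j}(u_j)\big).$$
If $j$ and $i$ have opposite parity, then $c_jF_{I_j}\le c_i-\gamma'$ on the unit sphere. For $j=i+b$, this holds because $c_j=c_i-\gamma'$. For the other $j$, it holds because $I_j\in\mathcal S_0$.

Let $u$ be within distance $r$ of the clean vector, and write $v=v_{I_i}$. Let $E_1^2$ be the sum of $|u_j|^2$ over $j$ of the opposite parity. Let $E_0^2$ be the sum over $j\ne i$ of the same parity. Then $|u_i-v|^2+E_0^2+E_1^2\le1/2$. So the quadratic part of $yP_b$ satisfies
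$$\Delta:=|u_i|^2+E_0^2-E_1^2\ \ge\ 2|u_i-v/2|^2+2E_0^2.$$
In particular, $|u_i-v/2|\le\sqrt\Delta$, $E_0\le\sqrt\Delta$ and $E_1\le1/2+2\sqrt\Delta$.

By polarization, a cubic form bounded by $1$ on the unit sphere is $O(1)$-Lipschitz on $\mathbb B(0,2)$. Hence the cubic part of $yP_b$, divided by $\eta$, is at least
$$c_iF_{I_i}(u_i)-(c_i-\gamma')E_1^3-2E_0^3\ \ge\ \gamma'/8-C\sqrt\Delta$$
for an absolute constant $C$. Taking $\eta=\gamma'/(4C^2)$ gives
$$yP_b\ge\Delta-C\eta\sqrt\Delta+\eta\gamma'/8\ge\eta\gamma'/16=\Omega(n^{-4}).$$
Lemma 3 with $q=3$ now embeds both worlds with $\mathrm{OPT}_{B^{-\alpha}}=0$. The embedded attack has length $B^{-\alpha}$.

**Step 4: The learner fails.** The values of $d$ and $B$ do not depend on $\mathcal D_0,\mathcal D_1$, and the learner has size $S=n^{O(1)}$. Put $s=nS$. By Assumption 1 and part 1 of Lemma 5, for infinitely many $n$ we can choose $\mathcal D_0,\mathcal D_1$ on which circuits of size $s$ have advantage at most $1/s$.

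Given $i$, the clean examples of the two worlds differ only in the laws of $I_{i-1}$ and $I_{i+1}$. They contain no maximizer for either graph. Replacing these graphs one at a time, with everything else hardwired, gives $\gamma_1\le2/s$.

The law of the attacked point depends only on the pair $\{j,j+1\}=\{i,i+b\}$. In world $+$, the index $j$ is uniform on $\{1,\dots,100\}$ and $y=(-1)^j$. In world $-$, it is uniform on $\{0,\dots,99\}$ and $-y=(-1)^j$. So $\gamma_2\le0.01$. Lemma 4 gives expected robust error at least $0.495-o(1)$, a contradiction. ∎

**Proof of the claim in Remark 2.** Put
$$Q_I(a)=\tfrac12\big(1-\tfrac1{n-1}\big)|a|^4-\sum_{i<j}I_{ij}a_i^2a_j^2,\qquad f(X)=e^{-|X|^2/2}\big(2+6n^2Q_I(B^\alpha X)\big).$$
Then $\|f\|\le n^{O(1)}B^{4\alpha}\le B$ when $B$ is a large power of $n$. If $I\in\mathcal S_0$, then $Q_I\ge0$ by (6), so $f>1$ on the unit ball. If $I\in\mathcal S_1$, then $Q_I\le-1/(2n^2)$ at some unit vector, so $f<0$ at a point of norm $B^{-\alpha}$. ∎

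### B.3 Proof of Theorem 4

We build a quintic that changes sign between two close points, and hide the change from both of them. Work in $\mathbb R^{n+1}$ and set
$$\theta=n^{-\delta/10},\qquad r=\theta^{2/3},\qquad c=\cos\theta,\qquad\sigma=\frac1{\sqrt n\log n}.$$
A *noise form* is $\Gamma(u)=\sigma\langle W,u^{\otimes5}\rangle$, where $W$ has independent standard Gaussian entries. Its law is rotation invariant. A standard net argument shows that, with probability $1-o(1)$, its maximum on the unit sphere is $O(\sigma\sqrt n)=o(1)$.

**Step 1: A quintic with two prescribed signs.** Let $x,e$ be orthonormal and put $z=x\cos\theta+e\sin\theta$. Define the linear forms $\zeta=\langle e,u\rangle/\sin\theta$ and $\xi=\langle x,u\rangle-c\zeta$. Then
$$\langle x,u\rangle=\xi+c\zeta,\qquad\langle z,u\rangle=c\xi+\zeta.$$
For signs $a,a'$, put
$$\Phi_{a,a'}=a(\xi^5+5c\xi^4\zeta+10c^2\xi^3\zeta^2)+a'(\zeta^5+5c\zeta^4\xi+10c^2\zeta^3\xi^2).$$
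This definition is symmetric under exchanging $(x,a)$ with $(z,a')$. The binomial theorem gives
$$\Phi_{a,a'}-a\langle x,u\rangle^5=\zeta^3\big[10(a'c^2-ac^3)\xi^2+5(a'c-ac^4)\xi\zeta+(a'-ac^5)\zeta^2\big].\tag{7}$$

We draw two consequences. First,
$$\Phi_{a,a'}=a\langle x,u\rangle^5+\sum_{j=3}^5\phi_j\langle x,u\rangle^{5-j}\langle e,u\rangle^j,\tag{8}$$
where the $\phi_j=O(\theta^{-5})$ depend only on $a,a',\theta$.

Second, if $a=a'$, the coefficients in the bracket of (7) are $O(\theta^2)$. On $\mathbb B(x,r)$ we have $|\xi|,|\zeta|=O(\theta^{-1/3})$, so (7) is $O(\theta^{1/3})$. Hence
$$a\,\Phi_{a,a}\ge1-o(1)\quad\text{on }\mathbb B(x,r).\tag{9}$$

**Step 2: The two worlds.** In world $b$, independently draw a uniform label $y$, a uniform orthonormal pair $(x,e)$, and noise forms $\Gamma_+,\Gamma_-$. Put
$$p_b=\Phi_{y,y}+\Gamma_b,\qquad p_{-b}=\Phi_{y,-y}+\Gamma_{-b}.$$
Let $\iota$ list the coefficients of $(p_+,p_-)$. The clean point is $(\iota,x)$ and the attacked point is $(\iota,z)$.

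The polynomial $P_b(\iota,u)=p_b(u)$ is linear in $\iota$ and quintic in $u$. By (9), with probability $1-o(1)$ we have $|\iota|\le n^{O(1)}$ and $yP_b(\iota,\cdot)\ge1/2$ on $\mathbb B(x,r)$. Call this the good event.

Conditioned on the good event, Lemma 3 with $q=5$ embeds both worlds with $\mathrm{OPT}_{B^{-\alpha}}=0$. The embedded attack has length at most $\rho\theta=B^{-\alpha}\theta^{1/3}=B^{-\alpha-\beta}$, where $\beta=\delta/(30A)$.

**Step 3: Each point reveals only its own signs.** Let $\mathcal N(a_+,a_-)$ be the law of
$$\big(a_+\langle x,\cdot\rangle^5+\Gamma_+,\ \ a_-\langle x,\cdot\rangle^5+\Gamma_-,\ \ x\big).$$
Fix $b$ and $y$. We claim that polynomial-size circuits have advantage $o(1)$ on the clean point and $\mathcal N(y,y)$.

Let $Y$ be an instance of the problem in Assumption 2. Append eleven fresh noise tensors, and apply a $12\times12$ orthogonal matrix whose first column has all entries $1/\sqrt{12}$. This gives twelve tensors with independent standard noise. In the planted case each has signal $n^{1+\delta}v^{\otimes5}/\sqrt{12}$.

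Each tensor can be lowered in order while keeping standard noise. Put $\Lambda=n^{1/2+\delta}/\sqrt{12}$.

- Fixing the first index to $1$ leaves the signal $\operatorname{sign}(v_1)\Lambda v^{\otimes4}$.
- Tracing the first two indices and dividing by $\sqrt n$ leaves the signal $\Lambda v^{\otimes3}$.

Mixing with fresh noise multiplies a signal by any chosen factor in $[-1,1]$.

Draw $x$ uniformly, and identify $x^\perp$ with $\mathbb R^n$ by a uniformly random isometry. This turns $v$ into a uniform unit vector $e\perp x$. Given tensors $Y_j$ of orders $j=0,\dots,5$, define, for $u_\perp\perp x$,
$$p(tx+u_\perp)=yt^5+\sigma\sum_{j=0}^5\binom5j^{1/2}t^{5-j}\langle Y_j,u_\perp^{\otimes j}\rangle.$$
If all $Y_j$ are independent standard noise, then $p$ is $y\langle x,\cdot\rangle^5$ plus a noise form.

Use fresh noise for $Y_0,Y_1,Y_2$. Obtain $Y_3,Y_4,Y_5$ from three of the twelve tensors, with signal strengths $\phi_j/(\sigma\binom5j^{1/2})$ when $v_1>0$. This is possible because $\theta^{-5}/\sigma=o(\Lambda)$. Construct both $p_+$ and $p_-$ in this way, from six tensors and with the same $x$ and isometry. In the null case the output has law $\mathcal N(y,y)$. In the planted case with $v_1>0$, it has the law of the clean point, by (8).

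It remains to handle the sign of $v_1$. Let a circuit accept the output with probability $\pi_0$ in the null case, and with probability $\pi_\pm$ in the planted case given $\pm v_1>0$. Assumption 2 gives
$$(\pi_++\pi_-)/2=\pi_0+o(1).$$
The other six tensors, with fresh randomness, give a second output that is independent of the first given $v$. Applying Assumption 2 to the test that both outputs are accepted gives
$$(\pi_+^2+\pi_-^2)/2=\pi_0^2+o(1).$$
Thus $(\pi_+-\pi_-)^2=o(1)$, and so $\pi_+=\pi_0+o(1)$.

Polynomially many bits of precision suffice for this reduction. Each output coordinate, also after embedding, has density at most $n^{O(1)}$. So the digits read by the circuit are correct with probability $1-o(1)$. This proves the claim.

By the symmetry between $x$ and $z$, polynomial-size circuits also have advantage $o(1)$ on the attacked point and $\mathcal N(by,-by)$. Both advantages in Lemma 4 are therefore $o(1)$. Conditioning on the good event preserves this.

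**Step 4: The learner fails.** Let the learner have size $S=n^{O(1)}$. Apply part 2 of Lemma 5 to the embedded clean examples of the two worlds, with $s=nS$ and $\tau=0.001$. Reweight the worlds accordingly, keeping the conditional law of the attacked point.

Each world changes by at most $\tau$ in total variation and still has $\mathrm{OPT}_{B^{-\alpha}}=0$. Now $\gamma_1\le1/(nS)$ and $\gamma_2\le2\tau+o(1)$. By Lemma 4, the expected robust error at radius $B^{-\alpha-\beta}$ is at least $0.499-o(1)$ in one of the worlds. ∎

## References

- Ashtiani, H.; Pathak, V.; and Urner, R. 2023. Adversarially robust learning with tolerance. *ALT*.
- Awasthi, P.; Dutta, A.; and Vijayaraghavan, A. 2019. On robustness to adversarial examples and polynomial optimization. *NeurIPS*.
- Biggio, B.; et al. 2013. Evasion attacks against machine learning at test time. *ECML PKDD*.
- Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
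- Bubeck, S.; Lee, Y. T.; Price, E.; and Razenshteyn, I. 2019. Adversarial examples from computational constraints. *ICML*.
- Degwekar, A.; Nakkiran, P.; and Vaikuntanathan, V. 2019. Computational limitations in robust classification and win-win results. *COLT*.
- Impagliazzo, R. 1995. Hard-core distributions for somewhat hard problems. *FOCS*.
- Lange, J.; Marcussen, C.; and Vasilyan, A. 2026. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.
- Madry, A.; et al. 2018. Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Maurer, U.; and Tessaro, S. 2010. A hardcore lemma for computational indistinguishability. *TCC*.
- Montasser, O.; Hanneke, S.; and Srebro, N. 2021. Adversarially robust learning with unknown perturbation sets. *COLT*.
- Motzkin, T. S.; and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.
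- Nesterov, Y. 2003. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper.
- Pólik, I.; and Terlaky, T. 2007. A survey of the S-lemma. *SIAM Review* 49.
- Ramshaw, L. 1989. Blossoms are polar forms. *Computer Aided Geometric Design* 6.
- Ribeiro, A. H.; Vävinggren, D.; Zachariah, D.; Schön, T. B.; and Bach, F. 2025. Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. *NeurIPS*.
- Richard, E.; and Montanari, A. 2014. A statistical model for tensor PCA. *NeurIPS*.
- Schoenberg, I. J. 1938. Metric spaces and completely monotone functions. *Annals of Mathematics* 39.
- Steinwart, I.; Hush, D.; and Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52.
- Wein, A. S.; El Alaoui, A.; and Moore, C. 2019. The Kikuchi hierarchy and tensor PCA. *FOCS*.
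- Wu, H.; Hu, Z.; and Gu, B. 2021. Fast and scalable adversarial training of kernel SVM via doubly stochastic gradients. *AAAI*; arXiv:2107.09937.
- Xu, H.; Caramanis, C.; and Mannor, S. 2009. Robustness and regularization of support vector machines. *JMLR* 10.
- Yadav, R. K.; Ghosh, T.; Ahir, S.; Pandit, P.; and Bhagoji, A. 2026. Adversarial robustness of kernel machines: A comprehensive analysis. arXiv:2611.07474.
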